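# Trading Time for Accuracy in Sparse Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy computation can buy when estimating a coordinate-wise monotone function of $s$ out of $d$ uniform features. Gamarnik and Gaudio proposed an integer program that ranges over all supports, and a linear program that selects one coordinate at a time. We find a sequence of rates between the two. Searching over $k$ coordinates at a time, at a cost proportional to $d^k$, gives squared error of order $(\log d/n)^{s/(2s-k)}+n^{-1/s}$, whereas the linear program cannot beat $(\log d/n)^{1/2}$. The proof rests on a sharp inequality between the variance of a monotone function and its low-order interactions. For every $k<s$, the exponent is optimal among statistical query algorithms. We also give lower bounds for general algorithms, by reduction from sparse parity with noise.

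## 1 Introduction

Call $f:[0,1]^d\to[0,1]$ *$s$-sparse coordinate-wise monotone* if it is nondecreasing in each coordinate and depends only on a set $A$ of $s$ *active coordinates*. Let $\mathcal P_{s,d}$ be the class of laws of $(X,Y)$ such that $X$ is uniform on $[0,1]^d$, $Y\in[0,1]$, and $f(x)=\mathbb E[Y\mid X=x]$ has this form. Sparse isotonic regression, introduced by Gamarnik and Gaudio [8], asks for an estimate of $f$ from $n$ independent samples, with $s$ given and $A$ hidden. The *risk* of an estimator is $\mathbb E\|\hat f-f\|^2$, in the norm of $L_2([0,1]^d)$. We assume $3\le s<d$ throughout.

The class $\mathcal P_{s,d}$ contains both noise models of [8]. In the Noisy Output Model, $Y=f(X)+W$. In the Noisy Input Model, $Y=f_0(X+W)$ for a binary sparse monotone $f_0$ on $\mathbb R^d$, and our target is $f(x)=\mathbb Ef_0(x+W)$. In both, $W$ is centered and independent of $X$.

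Two approaches are proposed in [8]. An integer program (IPIR) optimizes over all $\binom ds$ supports. A two-stage method first selects coordinates one at a time by linear programming (S-LPSR). For constant $s$, both are shown to be consistent once $n=\omega(\log d)$, so the exhaustive search might seem superfluous. Yet IPIR finds the support more often in the synthetic experiments of [8]. This leads to our question: *how small can the risk be, if we can afford time $d^k$?*

We give an algorithm whose running time is proportional to $d^k$ and which reaches risk $\epsilon$ with
$$O_s\big(\epsilon^{-(2-k/s)}\log d+\epsilon^{-s}\big)$$
samples. The first term dominates in the regime emphasized in [8], where $s$ is constant and $d$ is very large. S-LPSR, and every other rule that scores coordinates separately, needs order $\epsilon^{-2}\log d$ samples. Thus our algorithm improves on these rules already for $k=1$.

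In the statistical query model, we show that the exponent cannot be improved before the number of queries reaches order $d^{k+1}$. For unrestricted algorithms we prove two reductions. First, matching the rate of exhaustive search is as hard as learning $s$-sparse parities with noise. Second, if such parities are hard, then no polynomial-time method can replace $\epsilon^{-2}\log d$ by $s^{O(1)}\epsilon^{-1.99}\log d$ for all $s$.

When $A$ is known, the rate $n^{-1/s}$ was established up to logarithms by Han et al. [11], and without them for bounded errors by Han [10]. Scoring coordinates separately, and iterating such scores, are standard ideas (Fan and Lv [5]; see [14] for decision stumps). In learning theory, sparse monotone functions are regarded as easy because each relevant variable correlates with the output [15]. Search by $k$ coordinates at a time underlies the leap complexity of Abbe et al. [1] and Joshi et al. [13]. There the function is fixed, the constants depend on it, and every monotone function has leap one, so our trade-off is not visible.

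Closest to our lower bounds is the work of Diakonikolas et al. [4], who used sets of small measure to obtain a statistical query gap between $1/\epsilon$ and $1/\epsilon^2$ for Gaussian halfspaces. We also use sets of small measure. The idea of approximating a monotone function by one with no low-order part appears in Dachman-Soled et al. [3], where it gives hardness of agnostic learning. Our model is well specified.

Section 2 describes the algorithm. Sections 3 and 4 state the upper and lower bounds. The proofs are in the Appendix. We write $C$ for absolute constants, and $C_s,c_s$ for positive constants depending only on $s$.

## 2 Algorithms

### 2.1 The Forward Search Algorithm

For a nonempty set $S$ of coordinates and $t\in[0,1]^S$, let
$$\chi_{S,t}(x)=\prod_{j\in S}\big(\mathbf 1\{x_j\le t_j\}-t_j\big).$$
We look for correlation with these functions, separately in each region defined by the coordinates found so far.

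**Definition 1 (Score).** Fix positive integers $M,N$ and disjoint sets $B,S$. Cut $[0,1]^B$ into $M^{|B|}$ cubic cells of side $1/M$. Let $\mathcal G(B,S)$ consist of the functions $g$ that equal $a_c\chi_{S,t_c}$ whenever $x_B$ lies in cell $c$. Here $a_c\in[-1,1]$ and the entries of $t_c\in[0,1]^S$ are multiples of $1/N$. Given estimates $\hat\mu(g)$ of $\mathbb E[Yg(X)]$, put
$$\operatorname{Score}(B,S)=\max_{g\in\mathcal G(B,S)}\{\hat\mu(g)-\|g\|^2\}.$$

**Algorithm 1: Forward Search**, with parameters $k,M,N,\tau$.

1. Set $B=\emptyset$.
2. While $|B|<s-k$, compute $\operatorname{Score}(B,S)$ for all $S\subseteq[d]\setminus B$ with $1\le|S|\le k$. If some score exceeds $\tau$, add one such $S$ to $B$. Otherwise leave the loop.
3. Return the list $\mathcal L=\{B'\supseteq B:\ |B'\setminus B|\le k,\ |B'|\le s\}$.

The list has at most $d^k+1$ members.

### 2.2 The Estimator

**Algorithm 2: Forward Search Isotonic Regression (FSIR)**, using three batches of $n$ samples.

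1. Run Algorithm 1 on the first batch, with $\hat\mu(g)=\frac1n\sum_iY_ig(X_i)$, $M=\lceil n^{1/s}\rceil$, $N=n$, and
$$\tau=\frac3n\Big[\log(2^{s+1}nd^k)+(k+1)M^{s-k-1}\log(2n+1)\Big].$$
2. For each $B\in\mathcal L$, compute the isotonic least squares values $F_i$ of $Y$ on $X_B$ from the second batch. Set $\hat f_B(x)=\max\{F_i:X_{i,B}\preceq x_B\}$, where $\preceq$ is the coordinate-wise order and $\max\emptyset=0$.
3. Return the set $\hat A\in\mathcal L$ and function $\hat f=\hat f_{\hat A}$ with least squared error on the third batch.

The maximization defining a score splits over cells, and unoccupied cells contribute zero. Hence FSIR takes $d^k(sn)^{O(k)}$ arithmetic operations. For $k=s$ it is an exhaustive search.

## 3 Results on estimation

### 3.1 Interactions of monotone functions

**Definition 2 (Interaction Strength).** For $h:[0,1]^s\to[0,1]$, let
$$\Lambda_S(h)=\sup_{t\in(0,1)^S}\frac{\langle h,\chi_{S,t}\rangle^2}{\|\chi_{S,t}\|^2},\qquad \Lambda^{(k)}(h)=\max_{1\le|S|\le k}\Lambda_S(h).$$

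For example, $\Lambda^{(1)}(h)$ is the variance explained by the best decision stump.

**Theorem 1.** *Let $1\le k<s$. Every coordinate-wise monotone $h:[0,1]^s\to[0,1]$ satisfies*
$$\operatorname{Var}(h)\le(4s)^{5k}\,\Lambda^{(k)}(h)^{s/(2s-k)}.$$

The exponent cannot be increased. Indeed, the indicator of $(1-p,1]^s$ has variance $p^s(1-p^s)$, while $\Lambda_S(h)\le\|\mathbb E[h\mid X_S]\|^2=p^{2s-|S|}$.

### 3.2 Statistical guarantees

**Theorem 2.** *Let $1\le k\le s$. For every law in $\mathcal P_{s,d}$, FSIR satisfies*
$$\mathbb E\|\hat f-f\|^2\le s^{Ck}\Big(\frac{\log d}{n}\Big)^{s/(2s-k)}+C_s\,n^{-1/s}.$$

Smooth input noise removes the need for larger values of $k$.

**Proposition 1.** *In the Noisy Input Model, suppose that the components of $W$ are independent, with densities satisfying $\varphi_j(u+v)\le\kappa\varphi_j(u)$ for all $u$ and $|v|\le1$, as for Laplace or logistic noise. Then FSIR with $k=1$ has risk at most $C_{s,\kappa}(\log d/n+n^{-1/s})$.*

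### 3.3 Support recovery

Let $\Delta=\min_{j\in A}\|f-\mathbb E[f\mid X_{[d]\setminus\{j\}}]\|^2$. If $\hat A\ne A$, then $\hat f$ ignores an active coordinate and has squared error at least $\Delta$. Markov's inequality gives the following.

**Corollary 1.** *For constant $s$ and $\Delta>0$, FSIR returns $\hat A=A$ with high probability if $n=\omega(\Delta^{-(2-k/s)}\log d+\Delta^{-s})$.*

## 4 Results on lower bounds

### 4.1 Marginal screening

A *marginal screening rule* selects $s$ coordinates in $s$ rounds. In each round it applies a common scoring function to the data sets $(X_{ij},Y_i)_{i\le n}$, $j\in[d]$. It selects the best coordinate not yet selected, breaking ties uniformly at random. The scoring function may change between rounds.

S-LPSR with random tie-breaking is such a rule. Its weights satisfy $\sum_jv_j=1$, so after eliminating the correction variables its objective is a constant minus $\sum_jv_jK_j$. Here $K_j=\#\{(i,i'):Y_i>Y_{i'},\ X_{ij}>X_{i'j}\}$ is the score.

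**Proposition 2.** *Let $d\ge C_s$ and $n\ge\log d$. There is a law in $\mathcal P_{s,d}$ under which every estimator whose output depends only on the coordinates chosen by a marginal screening rule has risk at least $\frac1{200}\sqrt{\log d/n}$.*

### 4.2 Statistical queries

A statistical query algorithm adaptively submits functions $\phi(x,y)\in[0,1]$. The oracle $\mathrm{VSTAT}(m)$ may return any number within $\max\{1/m,\sqrt{\operatorname{Var}(\phi)/m}\}$ of $\mathbb E\phi(X,Y)$. This is the oracle of [7], in the variance form used in [4]. The integer $m$ plays the role of $n/\log d$: this is the accuracy with which $n$ samples answer $d^{O(1)}$ fixed queries.

**Theorem 3.** *Let $1\le k<s$.*

*(a) Some algorithm makes at most $C_{s,m}d^k$ queries to $\mathrm{VSTAT}(m)$ and achieves $\|\hat f-f\|^2\le s^{Ck}m^{-s/(2s-k)}$ on all of $\mathcal P_{s,d}$.*

*(b) Every algorithm making at most $(d/s)^{k+1}/(4m)$ queries has risk at least $2^{-s}m^{-s/(2s-k)}/200$, for some law in $\mathcal P_{s,d}$ and some valid oracle.*

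**Corollary 2.** *Fix a noninteger $\alpha\in(1,s)$. For every $m$ and all sufficiently large $d$, the optimal worst-case risk with $d^\alpha$ queries is*
$$\Theta_s\big(m^{-s/(2s-\lfloor\alpha\rfloor)}\big).$$

### 4.3 General algorithms

In *$r$-sparse noisy parity*, a set $T\subseteq[D]$ of size $r$ is hidden. An example consists of a uniform $\sigma\in\{\pm1\}^D$ and the label $\prod_{j\in T}\sigma_j$, flipped with probability $1/4$. The task is to find $T$ with probability $2/3$. This is a standard source of hardness [6], and known algorithms such as [16] take time $D^{\Omega(r)}$. We allow unit-cost real arithmetic and uniform random numbers.

**Definition 3.** For $\alpha\ge1$, an estimator for sparsity $s$ is *$(\alpha,\beta,K)$-efficient* if:

- computing $\hat f$, and evaluating it at a point, take time $O_s((nd)^\alpha)$;
- for all $n,d$, its risk on $\mathcal P_{s,d}$ is at most $K(\log d/n)^\beta+\eta(n)$, where $\eta(n)\to0$. The function $\eta$ may depend on $s$.

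**Theorem 4.** *(a) If an estimator for sparsity $s$ is $(\alpha,\beta,K)$-efficient with $\beta>s/(s+1)$, then $s$-sparse noisy parity can be solved in time $O(D^{\alpha+2})$.*

*(b) Fix $\alpha$ and $\beta>1/2$. If an $(\alpha,\beta,s^{O(1)})$-efficient estimator exists for every $s$, then $r$-sparse noisy parity can be solved in time $O_r(D^{\alpha+2})$ for every $r$.*

The threshold in (a) is the exponent of FSIR with $k=s-1$. The threshold $\beta=1/2$ in (b) is attained by FSIR with $k=1$.

### 4.4 The two noise models

**Proposition 3.** *Proposition 2 and Theorems 3(b) and 4 remain true if $\mathcal P_{s,d}$ is replaced by the Noisy Input Model. In the Noisy Output Model, Theorem 4 remains true, and Theorem 3(b) holds with $(d/s)^{k+1}/(64m)$ queries and risk $c_sm^{-s/(2s-k)}/\log^2(4m)$.*

## 5 Conclusion

Monotonicity makes each active coordinate visible on its own, but finding coordinates separately wastes samples. Each additional factor of $d$ in computation saves a factor $\epsilon^{-1/s}$ in the coefficient of $\log d$, and for statistical query algorithms this trade-off is exact. For general algorithms our lower bounds are conditional and concern the two ends of the trade-off. We have not obtained a reduction for each intermediate $k$.

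## Appendix A. Proofs of the upper bounds

Write $\theta=s/(2s-k)$ and $f_B=\mathbb E[f\mid X_B]$. For a subset $R$ of the cube, $|R|$ is its volume. An *up-set* is a set whose indicator is coordinate-wise nondecreasing.

**Proof of Theorem 1.** Put $\Lambda=\Lambda^{(k)}(h)$ and $\lambda=(2^k\Lambda)^{1/2}$. Consider a box $R=\{x:x_S\preceq t\}$ with $1\le|S|\le k$ and $t\in(0,1)^S$. The function $\mathbf 1_R-|R|$ is a linear combination of the orthogonal functions $\chi_{T,t_T}$, $\emptyset\ne T\subseteq S$. There are fewer than $2^k$ of these, so Cauchy–Schwarz gives
$$|\operatorname{Cov}(h,\mathbf 1_R)|\le\lambda\sqrt{|R|}.\tag{1}$$

*Step 1: an $L_1$ bound.* Let $a$ be a median of $h(X)$ and let $X'$ be an independent copy of $X$. Let $X^{(j)}$ be $X$ with its $j$th coordinate replaced by $X_j'$. By monotonicity,
$$\mathbb E|h(X)-h(X^{(j)})|=\mathbb E\big[(h(X)-h(X^{(j)}))\operatorname{sgn}(X_j-X_j')\big]=4\operatorname{Cov}(h,X_j).$$
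By (1), $\operatorname{Cov}(h,X_j)=-\int_0^1\operatorname{Cov}(h,\mathbf 1\{X_j\le t\})\,dt\le2\lambda/3$. A median minimizes the mean absolute deviation. Changing one coordinate at a time therefore gives
$$\mathbb E|h-a|\le\mathbb E|h(X)-h(X')|\le3s\lambda.$$

*Step 2: a pointwise bound on marginals.* Let $g=(a-h)_+$. The function $h+g=\max(h,a)$ is nondecreasing, and $\mathbf 1_R$ is nonincreasing. By Harris's inequality [12], two such functions have nonpositive covariance under a product measure. Hence
$$\mathbb E[g\mathbf 1_R]\le-\operatorname{Cov}(h,\mathbf 1_R)+|R|\,\mathbb Eg\le4s\lambda\sqrt{|R|}.$$
The marginal $g_S$ is nonincreasing, so $g_S(t)$ is at most its average over $R$. Thus
$$g_S(t)\le4s\lambda\Big(\prod_{j\in S}t_j\Big)^{-1/2}.\tag{2}$$

*Step 3: level sets.* Fix $u>0$, and let $E=\{g>u\}$ and $v=|E|$. If $x\in E$, then the box $[0,x]$ lies in $E$, so $\prod_jx_j\le v$. Consequently, if $S$ indexes the $k$ smallest coordinates of $x$, then $x_S$ belongs to
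$$K=\Big\{t\in[0,\infty)^k:\ (\max_jt_j)^{s-k}\prod_jt_j\le v\Big\}.$$
By (2),
$$uv\le\mathbb E[g\mathbf 1_E]\le\sum_{|S|=k}\mathbb E[g_S\mathbf 1_K(X_S)]\le 4s^{k+1}\lambda\int_K\Big(\prod_jt_j\Big)^{-1/2}dt.$$
To evaluate the integral, let $r$ be the largest coordinate of $t$. Write the others as $rz_1,\dots,rz_{k-1}$, and put $\pi(z)=\prod_jz_j$. The integral equals
$$k\int_{(0,1)^{k-1}}\pi(z)^{-1/2}\int_0^{(v/\pi(z))^{1/s}}r^{k/2-1}\,dr\,dz=2v^{k/(2s)}\Big(\frac{2s}{s-k}\Big)^{k-1}.$$
Since $1-k/(2s)=1/(2\theta)$, we obtain $v\le(L/u)^{2\theta}$ with $L=4(2s^2)^k\lambda$.

*Step 4: integration.* As $\theta\le s/(s+1)$,
$$\mathbb E(a-h)_+^2\le\int_0^12u(L/u)^{2\theta}\,du=\frac{L^{2\theta}}{1-\theta}\le2sL^{2\theta}.$$
The function $1-h(\mathbf 1-x)$ is monotone, has median $1-a$, and has the same value of $\Lambda$. So the same bound holds for $\mathbb E(h-a)_+^2$. Adding the two gives
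$$\operatorname{Var}(h)\le64s(8s^4)^k\Lambda^\theta\le(4s)^{5k}\Lambda^\theta.\qquad\square$$

We now build toward Theorem 2.

**Lemma 1.** *Let $f$ be monotone with values in $[0,1]$, and let $\bar f$ be obtained by averaging $x_B$ over its cell of side $1/M$. Then $\|f-\bar f\|^2\le|B|/M$.*

*Proof.* Let $X'$ be $X$ with $X_B$ resampled within its cell. Then $\|f-\bar f\|^2\le\mathbb E|f(X)-f(X')|$. Resample one coordinate at a time. Each step contributes at most $1/M$, because the oscillations of a monotone function over $M$ consecutive intervals sum to at most one. $\square$

**Lemma 2.** *Suppose that*
$$|\hat\mu(g)-\langle f,g\rangle|\le\tfrac12\|g\|^2+\tau\tag{3}$$
*for all $g\in\mathcal G(B,S)$ with $B\subseteq A$, $|B|<s-k$ and $1\le|S|\le k$. Then the list returned by Algorithm 1 contains a set $B'$ with*
$$\|f-f_{B'}\|^2\le s/M+(4s)^{8k}(\tau+1/N)^\theta.$$

*Proof.* Suppose $B\subseteq A$ and $S\not\subseteq A$. Integrating over an inactive coordinate of $S$ shows that $\langle f,g\rangle=0$ on $\mathcal G(B,S)$. By (3), the score is then at most $\tau$. So $B\subseteq A$ throughout the algorithm. If the loop ends with $|B|\ge s-k$, then $A\in\mathcal L$ and we are done.

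Otherwise all scores for the final $B$ are at most $\tau$. For a cell $c$, let $h_c$ be the average of $f$ over $x_B\in c$. We view it as a monotone function of $x_A$ that ignores $x_B$. Put $J_c(g)=\langle h_c,g\rangle-\frac32\|g\|^2$. Fix $S\subseteq A\setminus B$ with $1\le|S|\le k$. By (3), every $g\in\mathcal G(B,S)$ with pieces $g_c$ satisfies
$$\operatorname{avg}_cJ_c(g_c)=\langle f,g\rangle-\tfrac32\|g\|^2\le2\tau.\tag{4}$$

For $\chi=\chi_{S,t}$ with $t\in(0,1)^S$, we have $\|\chi\|_1=2^{|S|}\|\chi\|^2$. Thus $a=2^{-k}\langle h_c,\chi\rangle/\|\chi\|^2$ lies in $[-1,1]$, and
$$J_c(a\chi)\ge2^{-k-2}\langle h_c,\chi\rangle^2/\|\chi\|^2.$$
Rounding $a$ and $t$ to multiples of $1/N$ changes $a\chi$ by at most $3k/N$ in $L_1$, and so changes $J_c$ by at most $12k/N$. We may choose $t$ separately in each cell. Then (4) gives
$$\operatorname{avg}_c\Lambda_S(h_c)\le2^{k+2}(2\tau+12k/N).$$
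If $S$ meets $B$, then $\Lambda_S(h_c)=0$. Summing over at most $s^k$ sets,
$$\operatorname{avg}_c\Lambda^{(k)}(h_c)\le48k(2s)^k(\tau+1/N)\le(4s)^{3k}(\tau+1/N).$$
By Theorem 1 and the concavity of $x\mapsto x^\theta$, it follows that $\operatorname{avg}_c\operatorname{Var}(h_c)\le(4s)^{8k}(\tau+1/N)^\theta$. Finally,
$$\|f-f_B\|^2\le\|f-\mathbb E[f\mid\text{cell}]\|^2=\|f-\bar f\|^2+\operatorname{avg}_c\operatorname{Var}(h_c).$$
Apply Lemma 1 and take $B'=B$. $\square$

The next lemma is essentially in [10, Section 3.4].

**Lemma 3.** *For a fixed $B$ with $|B|\le s$, we have $\mathbb E\|\hat f_B-f_B\|^2\le C_sn^{-1/s}$.*

*Proof.* Let $P_n$ be the empirical measure. For $s\ge3$, Theorem 2.3 of [10], applied to the up-sets $U$ of $[0,1]^s$, gives
$$\mathbb E\sup_U|P_n(U)-P(U)|\le C_sn^{-1/s}.$$
For $g$ with values in $[0,1]$, write $\ell_g=g^2-2Yg=2\int_0^1(u-Y)\mathbf 1\{g>u\}\,du$. Since $f_B$ is monotone and $\hat f_B$ minimizes $P_n\ell_g$ over monotone functions of $x_B$,
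$$\|\hat f_B-f_B\|^2\le(P-P_n)(\ell_{\hat f_B}-\ell_{f_B})\le4\int_0^1\sup_U\big|(P_n-P)[(u-Y)\mathbf 1_U]\big|\,du.$$
We have $|u-Y|\le1$. Symmetrization, contraction and desymmetrization therefore bound the expected integrand by $C(\mathbb E\sup_U|P_n(U)-P(U)|+n^{-1/2})$. $\square$

**Proof of Theorem 2.** We may assume $\log d\le n$. For fixed $g$ with $|g|\le1$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$|\hat\mu(g)-\langle f,g\rangle|\le\sqrt{\frac{2\|g\|^2x}{n}}+\frac{4x}{3n}\le\frac12\|g\|^2+\frac{3x}n.$$
Condition (3) involves at most $2^sd^k(2n+1)^{(k+1)M^{s-k-1}}$ functions. Taking $x=n\tau/3$, it holds with probability at least $1-1/n$. Moreover,
$$\tau+\frac1n\le\frac{3k\log d}n+C_sn^{-2/s}\log(2n+1).$$
Since $\theta>1/2$, the last term raised to the power $\theta$ is at most $C_sn^{-1/s}$. By Lemma 2,
$$\mathbb E\min_{B\in\mathcal L}\|f-f_B\|^2\le s^{Ck}(\log d/n)^\theta+C_sn^{-1/s}.$$
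The minimizing $B$ is independent of the second batch. By Lemma 3, the same bound holds for $\mathbb E\min_{B\in\mathcal L}\|\hat f_B-f\|^2$, with a larger $C_s$.

For the third batch we use the hold-out inequality [9, Theorem 7.1]. It says that least squares selection among $L$ fixed $[0,1]$-valued functions has risk at most twice the best squared error, plus $C(1+\log L)/n$. Here $L\le d^k+1$, which completes the proof. $\square$

**Proof of Proposition 1.** The formula $f(x)=\mathbb Ef_0(x+W)$ defines $f$ on $\mathbb R^d$. For $j\in A$, let
$$\Delta_j(x)=f(x+e_j/2)-f(x)=\int_{\mathbb R^A}\big[f_0(u+e_j/2)-f_0(u)\big]\prod_{i\in A}\varphi_i(u_i-x_i)\,du.$$
The bracket is nonnegative. Hence $\Delta_j\ge\kappa^{-s}\Delta_j^*$ on the cube, where $\Delta^*_j$ is its supremum there.

Take $h_c$ as in Lemma 2 and $j\in A\setminus B$. Testing with $\chi_{\{j\},1/2}$ gives $\Lambda^{(1)}(h_c)\ge\kappa^{-2s}(\Delta^*_j)^2/4$. The oscillation of $h_c$ is at most $2\sum_{j\in A\setminus B}\Delta_j^*$. Therefore $\operatorname{Var}(h_c)\le4s^2\kappa^{2s}\Lambda^{(1)}(h_c)$. With this in place of Theorem 1, the proofs of Lemma 2 and Theorem 2 go through with exponent $1$ in place of $\theta$. $\square$

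**Proof of Theorem 3(a).** Run Algorithm 1 with $M=N=m$ and $\tau=2/m$, querying $(1+yg(x))/2$ for each $g$ that occurs. The resulting $\hat\mu(g)$ has error at most $\max\{2/m,\|g\|/\sqrt m\}$, so (3) holds.

For each $B\in\mathcal L$, list all functions of $x_B$ that are constant on cells and take values in $\{0,1/m,\dots,1\}$. By Lemmas 1 and 2, some listed $g^*$ has $\|g^*-f\|^2\le s^{Ck}m^{-\theta}$.

Go through the listed functions once, keeping an incumbent $g$. For a challenger $g'$, query $[1+(y-g)^2-(y-g')^2]/2$. This estimates $\|g-f\|^2-\|g'-f\|^2$ within $e=2\|g-g'\|/\sqrt m+2/m$. Replace $g$ by $g'$ if the estimate exceeds $e$. The error of the incumbent then never increases.

If $g^*$ fails to replace $g$, then $a=\|g-f\|$ and $b=\|g^*-f\|$ satisfy $a^2-b^2\le4(a+b)/\sqrt m+4/m$. This implies $a\le b+6/\sqrt m$. So the final incumbent has the required error, and the number of queries is at most $C_{s,m}d^k$. $\square$

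## Appendix B. Proofs of the lower bounds

All our hard laws have binary labels, with
$$\mathbb P(Y=1\mid X)=\frac{2+\rho\mathbf 1_U(X)}5,\tag{5}$$
where $U$ is an up-set depending on at most $s$ coordinates and $0<\rho\le1$.

We use one change of measure. If an event $E$ is determined by $n$ samples and independent randomness, then by Cauchy–Schwarz its probabilities under sampling laws $P$ and $Q$ satisfy
$$P(E)^2\le Q(E)\,(1+\chi^2(P\|Q))^n.\tag{6}$$
For binary labels with a common design and regression functions $f$ and $g$, we have $\chi^2(P\|Q)=\mathbb E[(f-g)^2/(g(1-g))]$.

**Proof of Proposition 2.** Let $\epsilon=\frac12\sqrt{\log d/n}$. Use (5) with $\rho=1$ and
$$U=\{x_1>\tfrac12+\epsilon\}\cup\{x_1>\tfrac12-\epsilon,\ x_2>\tfrac12\}.$$
Any function that ignores $x_2$ has squared error at least $2\epsilon/100$.

Break ties by independent uniform marks. Let $E$ be the event that, in some round, coordinate 2 ranks among the top $s$ of $\{2,\dots,d\}$. Coordinate 2 can be selected only on $E$, and $E$ does not involve the first coordinate of the data.

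Let $P$ be the law of $(X_2,\dots,X_d,Y)$. Under $P$, the conditional mean of $Y$ is $1/2\pm\epsilon/5$. Let $Q$ make $Y$ an independent fair bit. Then $\chi^2(P\|Q)=4\epsilon^2/25$, and $Q(E)\le s^2/(d-1)$ by symmetry. By (6),
$$P(E)^2\le s^2d^{1/25}/(d-1)\le1/4$$
for large $d$. The risk is therefore at least $\epsilon/100$. $\square$

**Proof of Theorem 3(b).** We adapt the Parseval argument of [2]. Let $p=\frac12m^{-1/(2s-k)}$. Let $P_A$ be the law (5) with $\rho=1$ and $U_A=\{x:x_j>1-p\text{ for all }j\in A\}$. Let $P_0$ be the law with $U=\emptyset$. The oracle returns $\mathbb E_0\phi$ whenever this answer is valid, and the true mean otherwise.

For a query $\phi$, put $\psi(x)=\phi(x,1)-\phi(x,0)$. Then
$$\mathbb E_A\phi-\mathbb E_0\phi=\tfrac15\langle\psi,\mathbf 1_{U_A}\rangle,\qquad\operatorname{Var}_A(\phi)\ge\mathbb E\operatorname{Var}_A(\phi\mid X)=\tfrac6{25}\|\psi\|^2.$$
So $\mathbb E_0\phi$ is valid whenever $|\langle\psi,\mathbf 1_{U_A}\rangle|\le2\|\psi\|/\sqrt m$.

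The functions $e_T=\prod_{j\in T}\frac{\mathbf 1\{x_j>1-p\}-p}{\sqrt{p(1-p)}}$ are orthonormal. We have $\mathbf 1_{U_A}=\sum_{T\subseteq A}w_Te_T$, where $w_T^2\le p^{2s-|T|}$ and $\sum_Tw_T^2\le1$. The terms with $|T|\le k$ have total squared norm at most $2^sp^{2s-k}\le1/m$. They contribute at most $\|\psi\|/\sqrt m$ to the inner product.

The square of the remaining contribution is at most $\sum_{T\subseteq A,\,|T|>k}\langle\psi,e_T\rangle^2$. For uniformly random $A$, Bessel's inequality bounds the mean of this sum by $(s/d)^{k+1}\|\psi\|^2$. By Markov's inequality, $\mathbb E_0\phi$ is invalid for at most a fraction $m(s/d)^{k+1}$ of the sets $A$.

Fix the randomness of the algorithm, and run it with the answers $\mathbb E_0\phi$ to get an output $\hat f_0$. For at least $3/4$ of the sets $A$, the true run is identical. Distinct sets $A$ give regression functions at squared distance at least $2p^s(1-p)/25\ge p^s/25$. Thus $\hat f_0$ has squared error below $p^s/100$ for at most one of the $\binom ds\ge4$ sets. The average risk is at least $p^s/200$, as claimed. $\square$

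For Theorem 4, call a function $H$ on $([0,1]^b)^r$ *parity-like* if
$$H(x^1,\dots,x^r)=\mathbb E_\xi\prod_{i=1}^rh_{i,\xi}(x^i),$$
where $\xi$ is uniform on a finite set and each $h_{i,\xi}:[0,1]^b\to[-1,1]$ is a step function with mean zero.

**Lemma 4.** *Let $F=\rho\mathbf 1_U$, where $U$ is an up-set in $([0,1]^b)^r$ and $0<\rho\le1$. Let $H$ be parity-like and $\delta>0$. Suppose that some estimator for sparsity $br$ is $(\alpha,\beta,K)$-efficient, and that*
$$\|F-H\|^2\le\delta\le\|F\|^2/400,\qquad K\delta^\beta<\|F\|^2/20000.\tag{7}$$
*Then $r$-sparse noisy parity can be solved in time $O(D^{\alpha+2})$.*

*Proof.* Here $F,H,\delta$ are fixed and $D$ is large. Set $d=bD$ and $n=\lceil\delta^{-1}\log d\rceil$. We describe one trial.

*Converting examples.* Choose a uniformly random coloring $\iota:[D]\to[r]$. With probability $r!/r^r$ it is a bijection on the hidden set $T$, and we assume this. Write $F_T,H_T$ for $F,H$ applied to the blocks indexed by $T$, in order of color.

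Given an example $(\sigma,y)$, draw a fresh $\xi$. Independently for each $j\in[D]$, draw a block $X^j\in[0,1]^b$ with density $1+\sigma_jh_{\iota(j),\xi}$. If $y=1$, let $Y$ be Bernoulli with mean $4/5$. Otherwise let $Y=0$.

Given $\xi$, the pairs $(\sigma_j,X^j)$ are independent, each $X^j$ is uniform, and $\mathbb E[\sigma_j\mid X^j,\xi]=h_{\iota(j),\xi}(X^j)$. So $X$ is uniform and independent of $\xi$, and $\mathbb E[y\mid X]=H_T/2$. The resulting law $Q$ has regression function $(2+H_T)/5$, with values in $[1/5,3/5]$.

*Running the estimator.* Let $P\in\mathcal P_{br,d}$ be the binary law with regression function $f=(2+F_T)/5$. Then $\chi^2(P\|Q)\le\delta/4$. Run the estimator on $n$ samples, enforcing its time bound and clipping its output to $[0,1]$. Let $E$ be the event $\|\hat f-f\|\le\|F\|/100$.

For large $D$, the risk under $P$ is at most $K\delta^\beta+\eta(n)\le\|F\|^2/20000$, so $P(E)\ge1/2$. By (6), $Q(E)\ge d^{-1/4}/8$.

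*Reading off the support.* On $E$, the function $G=5\hat f-2$ satisfies $\|G-H_T\|\le\|F\|/10$. Let $\mathbb E_j$ integrate out block $j$, and let $I_j=\|G-\mathbb E_jG\|^2$. If $j\notin T$, then $I_j\le\|F\|^2/100$. If $j\in T$, then $\mathbb E_jH_T=0$, so
$$\sqrt{I_j}\ge\|H\|-\|F\|/10\ge0.85\|F\|.$$
Also $I_j=\frac12\mathbb E(G(X)-G(X'))^2$, where $X'$ resamples block $j$. By Hoeffding's inequality, $O(\log D)$ evaluations per block suffice for the $r$ largest estimates to identify $T$ with probability at least $1/2$.

A trial therefore outputs $T$ with probability $\Omega(D^{-1/4})$ and takes time $D^{\alpha+1}(\log D)^{O(1)}$. Run $O(D^{1/4})$ independent trials, and test each candidate on $O(\log D)$ fresh examples. The true parity agrees with the label with probability $3/4$, and every other parity agrees with probability $1/2$. $\square$

**Proof of Theorem 4(a).** Take $b=1$, $r=s$, and let $F$ be the indicator of $(1-p,1]^s$, with $p\le1/2$. Let
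$$H(x)=\prod_{j=1}^s\frac{\mathbf 1\{x_j>1-p\}-p}{1-p}.$$
Then $H$ is parity-like, $\|H\|^2=(p/(1-p))^s$, and $\langle F,H\rangle=\|F\|^2=p^s$. So $\delta=\|F-H\|^2=O_s(p^{s+1})$. Since $(s+1)\beta>s$, condition (7) holds for small $p$. $\square$

**Proof of Theorem 4(b).** Write $\beta=1/2+\gamma$, and suppose that the constant $K$ at sparsity $s$ is at most $s^a$. Fix $r$ and a positive integer $\ell>a/\gamma$. Let $w$ be large, and set
$$q=2^{w\ell},\qquad b=\ell2^w,\qquad\rho=w^{-2\ell r}.$$

*The up-set.* Index the coordinates of a block $x$ by $[\ell]\times[2^w]$. Put
$$V_j(x)=\{z:x_{j,z}>1-2^{-w}\},\qquad V(x)=V_1(x)\times\dots\times V_\ell(x).$$
Call $x$ *light* if $|V_j(x)|\le w^2$ for all $j$. A uniform block fails to be light with probability at most $\ell/(w^2+1)!\le\ell2^{-w^2}$.

Take bijections $\pi_1,\dots,\pi_r:[2^w]^\ell\to\mathbb F_2^{w\ell}$. Let $\nu$ be the number of tuples $(z^1,\dots,z^r)\in\prod_iV(x^i)$, and let $Z$ be the number of these with $\sum_i\pi_i(z^i)=0$. Since $Z$ is coordinate-wise nondecreasing, $U=\{Z\ge1\}$ is an up-set. Put $F=\rho\mathbf 1_U$.

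With probability at least $e^{-r\ell}$, all the sets $V_j(x^i)$ are singletons. Given this, the unique tuple is uniform, and $Z=1$ with probability $1/q$. Thus, as $w\to\infty$,
$$\|F\|^2\ge\rho^2e^{-r\ell}/q=q^{-1-o(1)}.\tag{8}$$

*The approximation.* For $\xi\in\mathbb F_2^{w\ell}\setminus\{0\}$, let
$$h_{i,\xi}(x)=w^{-2\ell}\,\mathbf 1\{x\text{ is light}\}\sum_{z\in V(x)}(-1)^{\xi\cdot\pi_i(z)},$$
and let $h_{i,0}=0$. These functions are bounded by one. They have mean zero, because $\mathbb P(x\text{ is light},\ z\in V(x))$ does not depend on $z$ and $\pi_i$ is a bijection.

Let $H$ be the resulting parity-like function, with $\xi$ uniform on $\mathbb F_2^{w\ell}$. If some block is not light, then $H=0$. If all blocks are light, then $\rho\nu\le1$, and orthogonality of characters gives $H=\rho(Z-\nu/q)$. In that case
$$(F-H)^2\le2\rho^2Z(Z-1)+2/q^2.$$

Now choose the bijections independently and uniformly. Two distinct tuples differ in some position $i$. Conditioning on all bijections except $\pi_i$ shows that both sums vanish with probability at most $1/(q(q-1))$. So $\mathbb E_\pi Z(Z-1)\le2\nu^2/q^2$ at every point. Hence, for large $w$, some choice of bijections has
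$$\|F-H\|^2\le6/q^2+r\ell2^{-w^2}\le7/q^2.$$

Take $\delta=7/q^2$. The sparsity is $s=r\ell q^{1/\ell}$, so $s^a\delta^\beta=O(q^{-1-\gamma})$. By (8), condition (7) holds for large $w$, and Lemma 4 applies. $\square$

**Proof of Proposition 3.** *Noisy Input Model.* Every law (5) belongs to this model. Fix an active coordinate $j$, and let $W_i=0$ for $i\ne j$. Let $W_j$ equal $-3$, $0$ and $3(3-\rho)/2$ with probabilities $(3-\rho)/5$, $\rho/5$ and $2/5$. This noise is centered. Set $f_0(x)=0$ if $x_j<0$ and $f_0(x)=1$ if $x_j>1$. Otherwise let $f_0(x)$ be the value of $\mathbf 1_U$ at the nearest point of the cube. Then $f_0$ is sparse and monotone, and $Y=f_0(X+W)$ satisfies (5).

*Noisy Output Model.* Replace a label from (5) by a random integer $G$, as follows. For integers $j\ge0$,
$$\mathbb P(G\ge j+1\mid Y=1)=\Big(\frac2{2+\rho}\Big)^j,\qquad\mathbb P(G\le-j\mid Y=0)=\Big(1-\frac\rho3\Big)^j.$$
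Comparing tails on $U$ and off $U$ shows that $G_0=G-\mathbf 1_U(X)$ is independent of $X$. Also $\mathbb P(|G_0|>L)\le e^{-\rho L/3}$.

Given $\zeta\le1/4$, put $L=\lceil3\rho^{-1}\log(1/\zeta)\rceil$, and let $Y'$ be $(G+L)/(2L+1)$ clipped to $[0,1]$. Conditioned on $|G_0|\le L$, the pair $(X,Y')$ has a law $P'$ in the Noisy Output Model. Its regression function is a known constant plus $\mathbf 1_U/(2L+1)$. The unconditioned law is at least $(1-\zeta)P'$ as a measure. A known affine map turns an estimate for $P'$ into an estimate for (5), and multiplies its squared error by $O(\log^2(1/\zeta))$.

For Theorem 3(b), take $\zeta=1/(4m)$. Answer a query $\phi$ about $P'$ by submitting $\mathbb E[\phi(x,Y')\mid Y=y]$ to $\mathrm{VSTAT}(16m)$ for (5). If $v=\operatorname{Var}_{P'}(\phi)$, the new query has bias at most $\zeta$ and variance at most $v+\zeta$. The total error is at most $\frac3{8m}+\frac14\sqrt{v/m}$, which is valid for $\mathrm{VSTAT}(m)$. Theorem 3(b), applied with $16m$, gives the claim.

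For Theorem 4, take $\zeta=\delta/16$ in the proof of Lemma 4, and feed the estimator the labels $Y'$. In both constructions, $K\delta^\beta/\|F\|^2$ tends to zero at least as fast as a positive power of $\delta$, which absorbs the factor $\log^2(1/\zeta)$. The event $E$ now satisfies $P(E)\ge\frac12(1-\zeta)^n=\Omega(d^{-1/8})$. By (6), $Q(E)=\Omega(d^{-1/2})$. Thus $O(D^{1/2})$ trials suffice, and the running time is still $O(D^{\alpha+2})$. $\square$
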